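\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{example}{Running Example}

\title{One Adversary Suffices for Online Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walsh proved that proportionality, envy freeness and equitability are
each unattainable by a deterministic procedure that hands out some
cake and lets a player leave before the last one arrives. His proofs
use different adversaries for different properties. We show that one
adversary defeats all three at once, with no estimates, even when cake
may be discarded. We also replace his three separate analyses of
particular procedures by one invariant and one three-player example,
using the published definition of weak truthfulness.
\end{abstract}

\section{Introduction}

\begin{quote}
{\em Your first guests care only about the size of their portions. You
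serve one of them, who goes home. Then the last guest walks in and
wants just the part that has left the house. Is there any sense in
which you can still be fair?}
\end{quote}

The main general result of Walsh \cite[Theorem 1]{w10} is that three
familiar senses are ruled out: proportionality, envy freeness and
equitability. The simplest proof of the whole statement that we know
is in the published version \cite[Proposition 1]{w11}. It has three
parts. One adversary refutes proportionality. Envy freeness is then
reduced to proportionality, which needs the added assumption that all
the cake is allocated. Finally, a second adversary, tuned to the value
that an early player received, refutes equitability.

We show that the last two parts can be deleted. Walsh's first
adversary, applied to players who value cake by length, produces an
allocation that violates all three properties. To see this, we need
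only know which values are zero. The proof works in the original, more
general model of \cite{w10}. The other substantial results of that
paper determine the properties of three particular procedures. We give
these a single proof in Section~\ref{procedures}, reading weak
truthfulness as in \cite{w11}.

\section{Online cake cutting}

The cake is $C=[0,1)$. A \emph{piece} is a finite union of intervals
$[a,b)$, so every nonempty piece $X$ has length $|X|>0$. Players
$1,\dots,n$, where $n\ge2$, arrive in this order. Player $i$ has a
nonnegative additive valuation $v_i$ on pieces, with $v_i(C)>0$ and
with $v_i([0,x))$ continuous in $x$.

A \emph{procedure} repeatedly either waits for the next arrival, or
gives a piece $A_i$ of the remaining cake to a player $i$ who is
present and who then leaves for good. Procedures are deterministic. A
decision may depend on $n$ and on everything seen so far, but not on
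the valuation of a player who has yet to arrive. Following \cite{w10},
we call a procedure \emph{online} if in every run
\begin{itemize}
\item[(a)] somebody leaves before player $n$ arrives, and
\item[(b)] somebody receives a nonempty piece.
\end{itemize}
Pieces may be empty or disconnected, cake may be left over, and the
order of departure may depend on the valuations.

\section{Desirable properties}

\subsection{Fairness}

An allocation is \emph{proportional} if $v_i(A_i)\ge v_i(C)/n$ for all
$i$. It is \emph{envy free} if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$,
and \emph{equitable} if $v_i(A_i)=v_j(A_j)$ for all $i,j$. A procedure
has such a property if all its runs do. Only these three notions are
needed in Section~\ref{general}.

\subsection{Online fairness}

When cake $R$ remains and $m$ players, present or not, are unserved,
the \emph{share} of player $i$ is $s_i=v_i(R)/m$. \emph{Forward
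proportionality} asks that each player get at least the share they had
on arrival. \emph{Forward envy freeness} asks that nobody prefer to
their own piece one handed out after their arrival. \emph{Immediate
envy freeness} asks this only of pieces handed out in their presence.

\subsection{Efficiency and strategy proofness}

An allocation is \emph{weakly Pareto optimal} if no other is strictly
better for everyone, and \emph{Pareto optimal} if no other helps
someone and harms nobody. A procedure is \emph{truthful} if
misreporting a valuation never pays. It is \emph{weakly truthful} if,
for each player and valuation, there are valuations of the others
against which misreporting does not pay. This is the definition in
\cite{w11}. The wording in \cite{w10}, taken literally, would make the
two notions coincide.

\subsection{Other properties}

A procedure is \emph{surjective} if every partition of $C$ into $n$
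nonempty intervals is produced by some valuations. It is \emph{scale
invariant} if multiplying a valuation by a positive constant never
changes the allocation, and \emph{sequential} if it hands out cake from
left to right. It is \emph{order monotonic} if no player loses by
moving earlier in the arrival order while the others keep their
relative positions.

\section{General results}\label{general}

\begin{theorem}\label{main}
For every $n\ge2$, every online procedure has a run whose allocation
is neither proportional, nor envy free, nor equitable.
\end{theorem}

\begin{proof}
It suffices to find a run in which
\begin{quote}
\emph{some player gets value zero, while some allocated piece has
positive value to everyone.}
\end{quote}
Indeed, that player gets less than a proportional amount, envies the
owner of that piece, and gets less value than that owner does.

Let everyone value cake by length, and let $S$ be the piece of the
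first player to leave. If $S$ is empty, this run will do: that player
gets zero, and by (b) a piece of positive length is allocated.
Otherwise, rerun the procedure with player $n$ valuing only $S$, say
$v_n(X)=|X\cap S|/|S|$. Nothing changes before player $n$ arrives, so
by (a) another player still leaves with $S$. Now player $n$ gets zero,
and $S$ has positive value to everyone.
\end{proof}

All the valuations used give $C$ the value $1$, so it does not matter
whether equitability compares raw or normalized values. Since each
violation compares zero with a positive number, the proof also excludes
any positive multiplicative approximation to the three properties.

The theorem remains true if every nonempty piece must have positive
value. In the second run, put $\varepsilon=|S|/n$ and use
$v_n(X)=(1-\varepsilon)|X\cap S|/|S|+\varepsilon|X|$. Then
$v_n(A_n)<\varepsilon\le\min\{1/n,\,v_n(S),\,|S|\}$, which gives the
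same three violations.

\section{Online cut-and-choose, moving knife and mark-and-choose}
\label{procedures}

Walsh's three procedures work in rounds, each of which serves one
player. He motivates the players' moves by risk aversion. We take
those moves, made according to the reported valuations, as the
definition of the procedures.

In a round with $m\ge2$, a player's \emph{parts} are obtained by
dividing $R$ from left to right into $m$ pieces, each worth that
player's share. Cuts are placed as far left as possible.
\begin{description}
\item[Cut-and-choose.] Two players are present. The earlier arrival
offers their first part to the later one, who takes it if it is worth
at least their own share. Otherwise the earlier arrival takes it.
\item[Moving knife.] For a fixed $k\ge2$, there are $\min(k,m)$ players
present. The one whose first part ends furthest left takes that part.
\item[Mark-and-choose.] Two players are present. The earlier arrival
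receives whichever of their parts the later arrival values least.
\end{description}
Ties go to the earliest player or the leftmost part. When $m=1$, the
remaining player takes $R$.

\begin{example}
Let $n=3$ and $k=2$. The players give the following values to the
quarters of the cake, listed from left to right, and value each quarter
uniformly.
\[
\begin{array}{c|cccc}
 & Q_1&Q_2&Q_3&Q_4\\ \hline
v_1&4&2&2&4\\
v_2&2&5&2&3\\
v_3&6&1,\!0&1&4
\end{array}
\]
The parts of player 1 are $Q_1$, $Q_2\cup Q_3$ and $Q_4$. Player 2,
whose share is $4$, values them at $2$, $7$ and $3$. So all three
procedures give $Q_1$ to player 1. Next, the parts of player 2 are
$Q_2$ and $Q_3\cup Q_4$. Player 3, whose share is $3$, values them at
$1$ and $5$. So all three procedures give $Q_2$ to player 2 and
$Q_3\cup Q_4$ to player 3. The players receive the values $(4,5,5)$.
\end{example}

The next statement combines Theorems 3, 4 and 5 of \cite{w10}. As in
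that paper, the counterexamples for the moving knife have $k=2$.

\begin{theorem}
For all $n,k\ge2$, the three procedures satisfy forward
proportionality, immediate envy freeness, weak truthfulness,
surjectivity and scale invariance, and the first two are sequential.
For $n=3$ and $k=2$, each violates proportionality, (forward) envy
freeness, equitability, (weak) Pareto optimality, truthfulness and
order monotonicity, and mark-and-choose is not sequential.
\end{theorem}

\begin{proof}
Whenever one of the procedures gives a piece $S$ to a player $p$, the
reported valuations satisfy
\begin{equation}\label{inv}
v_p(S)\ge s_p,\qquad
v_q(S)\le s_q\ \text{ for every other player $q$ present.}
\end{equation}
In cut-and-choose, the cutter has equality and the chooser follows
(\ref{inv}) by definition. With the moving knife, $S$ is the first part
of $p$ and lies within that of $q$. In mark-and-choose, $p$ has
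equality, and the least of $m$ parts is worth at most their average to
$q$. The case $m=1$ is immediate. Moreover, for any valuation $v$ and
$m\ge2$, handing out $S$ changes the share $s=v(R)/m$ to
\begin{equation}\label{step}
\frac{ms-v(S)}{m-1}=s+\frac{s-v(S)}{m-1}.
\end{equation}

By (\ref{inv}) and (\ref{step}), a player's share never falls while
they are present, and they leave with at least their current share.
They therefore get at least every share they have had since arriving.
The first of these shares gives forward proportionality. Each piece
that they watch go is worth at most one of these shares, which gives
immediate envy freeness.

For weak truthfulness, let player $q$ have valuation $v$, and give $v$
to all the others too. Whatever $q$ reports, (\ref{inv}) and
(\ref{step}) show that $s=v(R)/m$ does not rise before $q$ is served.
The piece of $q$ is then worth at most $s$, either because $m=1$ or by
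(\ref{inv}) applied to another player present. So $q$ gets at most
$v(C)/n$. If $q$ reports $v$, this bound applies to all $n$ players.
Their pieces exhaust the cake, so each attains it.

For surjectivity, give everyone the valuation that spreads one unit
uniformly over each of the $n$ desired intervals. In every round the
parts are exactly the intervals that remain. Scale invariance holds
because each rule compares a player's values only with that player's
other values. The first two procedures are sequential because they
always hand out a left end of $R$.

Now let $n=3$ and $k=2$. The procedures are online, so
Theorem~\ref{main} rules out proportionality, envy freeness and
equitability. The running example settles the rest. The first four
items apply to all three procedures.
\begin{itemize}
\item \emph{Forward envy freeness.} Player 1 gets $4$ but values the
later piece $Q_3\cup Q_4$ at $6$.
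\item \emph{(Weak) Pareto optimality.} Giving $[\frac58,1)$,
$[\frac14,\frac58)$ and $[0,\frac14)$ to players 1, 2 and 3
respectively raises their values from $(4,5,5)$ to $(5,6,6)$.
\item \emph{Truthfulness.} Let player 2 report $(2,3,2,5)$. Player 1
still receives $Q_1$. The parts of player 2 become $Q_2\cup Q_3$ and
$Q_4$, worth $2$ and $4$ to player 3. So player 2 receives
$Q_2\cup Q_3$, whose true value is $7>5$.
\item \emph{Order monotonicity.} In the order $3,1,2$, the first part
of player 3 is $[0,\frac16)$, which player 1 values below $4$. So
player 3 is served first, with one of their own parts, and gets $4<5$.
\item \emph{Sequentiality of mark-and-choose.} In the order $1,3,2$,
player 3 values the parts of player 1 at $6$, $2$ and $4$. So the
middle part is handed out first.\qedhere
\end{itemize}
\end{proof}

\section{Related work}

The model, the procedures and the results reproved here are due to
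Walsh \cite{w10,w11}. So is the idea of a last player who wants only a
piece that has gone, which he uses against proportionality. Our
running example is modelled on his four-player example, and also does
the work of his two further examples for order monotonicity. See
\cite{aw} for a survey of online fair division.

Li, Li and Li \cite{lll} study a model in which players are served on
arrival and cake can be recalled. They remark that without recall, a
second player who wants only the first player's piece makes the
approximation ratios for proportionality and envy freeness unbounded.
Their lower bound with recall starts, as we do, from a player who
values cake by length.

Kulkarni, Mehta and Shahkar \cite[Example 1.1]{kms} use the same pattern
against maximin share guarantees for indivisible goods. Neither of
these two arguments treats equitability, or procedures that choose who
leaves first. Our addition is the displayed condition in the proof of
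Theorem~\ref{main}, which lets this one adversary prove all of Walsh's
theorem.

That a waiting player's share does not fall is the classical reason why
the last diminisher \cite{st} and moving knife \cite{ds} procedures are
proportional. Bounding a player's guarantee by giving the opponents the
same valuation is also a standard device.

\section{Conclusions}

The three impossibilities of online cake cutting have a common cause:
a player can be left with nothing of value while another holds a piece
that everyone values. The fairness and incentive guarantees of the
three procedures have a common cause too, namely (\ref{inv}). It would
be interesting to know which other natural procedures satisfy this
condition.

\end{document}
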